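\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\lb}{\underline{\beta}}

\begin{document}

\title{A Single-Contraction Proof of Convergence for Optimization-Based Learning Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meng and Zhang proved that, under a selection condition on its parameters, their optimization-based adaptive iterative learning control (ILC) algorithm achieves perfect tracking with bounded signals. The plant is an unknown single-input, single-output, discrete-time system with a fixed initial output, globally bounded partial derivatives, and an input gain bounded away from zero. This paper gives a short, self-contained proof of that theorem under the same hypotheses. Two scalar inequalities show that the tracking error contracts in a time-weighted maximum norm. The input increments are then summable, so the input needs no analysis of its own. No lifted linearization, products of nonnegative matrices, or external stability lemmas are used. The proof also gives a geometric rate, convergence of the input, and an alternative selection condition that involves no bound on the estimated parameters. The same inequalities yield robustness against bounded disturbances and initial shifts.
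\end{abstract}

\begin{IEEEkeywords}
Adaptive updating, contraction mapping, iterative learning control, nonlinear system, weighted norm.
\end{IEEEkeywords}

\section{Introduction}\label{sec1}

\IEEEPARstart{I}{terative} learning control (ILC) improves the input of a system that repeats a finite task, using the errors recorded in earlier trials \cite{akm}. Its classical tool of analysis is a contraction mapping (CM) in a norm that discounts later time steps, usually called the $\lambda$-norm \cite{akm,xt}. Convergence results for higher-order laws, which use several past trials, are also long established \cite{bh,cgw,sw}.

Data-driven optimal ILC dispenses with a plant model. It estimates from measurements how the output responds to changes of the input, and inserts the estimates into the minimizer of a quadratic index \cite{chhj,chjh}. The resulting gains vary from trial to trial, so their eigenvalues do not decide convergence.

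Meng and Zhang \cite{mz} proposed an algorithm of this kind and proved boundedness and perfect tracking for it \cite[Theorem 2]{mz}. They use a double-dynamics analysis (DDA), a method from the study of nonrepetitive uncertainties (see \cite{mm,set}). Their proof first linearizes the whole input-output map. It then lifts the error recursion to companion form, bounds products of nonnegative matrices, and derives a second recursion for the input. An imported stability lemma is applied to both recursions, and three assertions are carried through an induction on time. Related journal papers by the same authors are \cite{mzjas,mztnn}. We have not examined the full texts of those two papers, and all comparisons and numberings below refer to \cite{mz}. We know of no shorter proof in the literature.

In this paper we show that one contraction suffices. Our contributions are as follows.
\begin{enumerate}
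\item
We prove \cite[Theorem 2]{mz} at full strength from the mean value theorem and elementary inequalities. The key step is to collect all earlier increments of the input and output within a trial into one scalar. This scalar bounds the memory terms of both the plant and the controller, and a time weight makes it small relative to the past errors.

\item
Under the same hypotheses we obtain geometric decay of the error and convergence of the input. We also give a selection condition that can be checked without any bound on the estimates.

\item
We recover the robustness result \cite[Theorem 3]{mz}, for bounded disturbances and initial shifts, by changing the initial value of the same scalar.
\end{enumerate}

The weighted norm is the classical device mentioned above. The algorithm, the contraction argument for the estimator, and the computation of the factor $\zeta$ in Lemma \ref{lem2} come from \cite{mz}. What we add is the reduction of the adaptive closed loop to a form in which the classical device applies. Everything we need from \cite{mz} is proved again here.

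Sections \ref{sec2} and \ref{sec3} describe the problem and the algorithm. Section \ref{sec4} proves the main theorem, and Section \ref{sec5} treats uncertainties. An example and conclusions follow in Sections \ref{sec6} and \ref{sec7}. The two lemmas and a supplementary corollary are proved in the appendices.

{\it Notations:} We write $\Z_{+}=\{0,1,\cdots\}$, $\Z_{T}=\{0,1,\cdots,T\}$, and $\Delta x_{k}=x_{k}-x_{k-1}$. The symbol $\|\cdot\|$ is the Euclidean norm. Empty sums are zero.

\section{Problem Statement}\label{sec2}

For times $t\in\Z_{T-1}$ and iterations $k\in\Z_{+}$, consider the scalar system
\begin{equation}\label{sys}
y_{k}(t+1)=f\big(y_{k}(t),\cdots,y_{k}(t-l),u_{k}(t),\cdots,u_{k}(t-n),t\big)
\end{equation}
where $l,n\in\Z_{+}$, the initial output $y_{k}(0)=y_{0}$ does not depend on $k$, and $y_{k}(i)=u_{k}(i)=0$ for $i<0$. Given a reference $y_{d}$, let $e_{k}(t)=y_{d}(t)-y_{k}(t)$, with $e_{k}=0$ for $k<0$.

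{\bf Problem Statement.} We must show that the algorithm of Section \ref{sec3} keeps $u_{k}(t)$ and $y_{k}(t)$ bounded and achieves
\begin{equation}\label{goal}
\lim_{k\to\infty}e_{k}(t+1)=0,\quad\forall t\in\Z_{T-1}.
\end{equation}

The assumption on the unknown function $f(x_{1},\cdots,x_{l+n+2},t)$ is that of \cite{mz}. Note that $x_{l+2}$ is the position of $u_{k}(t)$.
\begin{enumerate}
\item[(A1)]
The function $f$ is continuously differentiable, and there are constants $\beta,\lb>0$ such that, everywhere,
\[
\left|\frac{\partial f}{\partial x_{i}}\right|\leq\beta\quad(1\leq i\leq l+n+2),\qquad
\frac{\partial f}{\partial x_{l+2}}\geq\lb.
\]
\end{enumerate}

\section{Optimization-Based Adaptive ILC}\label{sec3}

We measure how far trial $k\geq1$ has moved from trial $k-1$ by time $t$ through
\begin{equation}\label{pdef}
p_{k}(t)=\sum_{i=0}^{t-1}\big(|\Delta u_{k}(i)|+|\Delta y_{k}(i+1)|\big),\quad t\in\Z_{T}.
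\end{equation}
In particular, $p_{k}(0)=0$. The next lemma is all that the main proof uses about the plant.

\begin{lem}\label{lem1}
Let (\ref{sys}) satisfy (A1). For every $k\geq1$ and $t\in\Z_{T-1}$, there is $d_{k}(t)\in[\lb,\beta]$ such that
\begin{align}
|\Delta y_{k}(t+1)-d_{k}(t)\Delta u_{k}(t)|&\leq\beta p_{k}(t)\label{mvt}\\
p_{k}(t+1)&\leq(1+\beta)\big[p_{k}(t)+|\Delta u_{k}(t)|\big].\label{grow}
\end{align}
\end{lem}

\begin{proof}
This is one application of the mean value theorem to $f$; see Appendix \ref{apA}.
\end{proof}

We now recall the algorithm of \cite{mz}. Its parameters are an order $m\geq1$ and positive numbers $\lambda,\gamma_{1},\cdots,\gamma_{m},\mu_{1},\mu_{2},\epsilon$. With $\gamma_{2}=0$ when $m=1$, put
\[
a=\gamma_{1}+\gamma_{2},\qquad b=\sum_{i=3}^{m}\gamma_{i},\qquad\mu=\mu_{1}+\mu_{2},\qquad\alpha=\frac{\mu_{1}}{\mu}<1.
\]
The estimates are vectors $\hth_{k,t}=[\hth_{k,t}(0),\cdots,\hth_{k,t}(t)]^{\tp}$. Their entries are written $\hth_{k,k-1,t}(i)$ in \cite{mz}.

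{\bf Algorithm 1.} Perform (S1). Then, for $k=1,2,\cdots$, run trial $k-1$, perform (S2) if $k\geq2$, and perform (S3). Each step ranges over $t\in\Z_{T-1}$.
\begin{enumerate}
\item[(S1)]
Choose any $u_{0}(t)$, and any $\hth_{1,t}$ with $\hth_{1,t}(t)\geq\epsilon$.

\item[(S2)]
With $v=[\Delta u_{k-1}(0),\cdots,\Delta u_{k-1}(t)]^{\tp}$, compute
\begin{equation}\label{est}
\tilde{\theta}_{k,t}=\alpha\left(I-\frac{vv^{\tp}}{\mu+\|v\|^{2}}\right)\hth_{k-1,t}+\frac{\Delta y_{k-1}(t+1)}{\mu+\|v\|^{2}}\,v.
\end{equation}
Set $\hth_{k,t}=\tilde{\theta}_{k,t}$, except that the last entry is reset to $\hth_{1,t}(t)$ if it is smaller than $\epsilon$.

\item[(S3)]
With $g_{k}(t)=\gamma_{1}\hth_{k,t}(t)\big/\big[\lambda+\gamma_{1}^{2}\hth_{k,t}^{2}(t)\big]$, update the input by
\begin{equation}\label{law}
\Delta u_{k}(t)=g_{k}(t)\left[ae_{k-1}(t+1)+\sum_{i=3}^{m}\gamma_{i}e_{k-i+1}(t+1)-\gamma_{1}\sum_{i=0}^{t-1}\hth_{k,t}(i)\Delta u_{k}(i)\right].
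\end{equation}
\end{enumerate}

Equations (\ref{est}) and (\ref{law}) are \cite[(15) and (17)]{mz} with terms collected. Their derivation from quadratic indices plays no role below.

\section{Convergence Analysis Results}\label{sec4}

\subsection{Boundedness of the Estimates}

The selection condition of \cite{mz} refers to a bound on the estimates, so we first show that one exists.

\begin{thm}\label{thm1}
Let (\ref{sys}) satisfy (A1), and apply Algorithm 1. Then there is a finite $B$ such that
\begin{equation}\label{bound}
|\hth_{k,t}(i)|\leq B,\quad\hth_{k,t}(t)\geq\epsilon,\qquad\forall k\geq1,\ t\in\Z_{T-1},\ i\in\Z_{t}.
\end{equation}
It can be chosen independently of $\lambda,\gamma_{1},\cdots,\gamma_{m}$.
\end{thm}

\begin{proof}
The lower bound is enforced by the reset. Let $L=\sqrt{T}(1+\beta)^{T}$ and $N=\max_{t}\|\hth_{1,t}\|$. Iterating (\ref{grow}) gives
\[
|\Delta y_{k-1}(t+1)|\leq p_{k-1}(t+1)\leq(1+\beta)^{T}\sum_{i=0}^{t}|\Delta u_{k-1}(i)|\leq L\|v\|
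\]
so the last term of (\ref{est}) has norm at most $L$. The matrix in parentheses in (\ref{est}) is symmetric with eigenvalues in $(0,1]$. A reset increases the norm by at most $N$. Hence
\[
\|\hth_{k,t}\|\leq\alpha\|\hth_{k-1,t}\|+L+N
\]
and, by induction on $k$, we may take $B=(L+N)/(1-\alpha)$.
\end{proof}

\subsection{Convergence of the Learning Process}

Let $B$ now be any number satisfying (\ref{bound}); this is the quantity $\beta_{\hth}$ of \cite{mz}. The hypothesis of \cite[Theorem 2]{mz} is
\begin{equation}\label{old}
a>b,\qquad\lambda>\gamma_{1}a\beta B
\end{equation}
and its conclusions are boundedness and (\ref{goal}). It is therefore contained in the following result.

\begin{thm}\label{thm2}
Let (\ref{sys}) satisfy (A1), and apply Algorithm 1 with
\begin{equation}\label{cond}
a>b,\qquad\lambda\geq\min\left\{\gamma_{1}a\beta B,\ \frac{a^{2}\beta^{2}}{4}\right\}.
\end{equation}
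Then:
\begin{enumerate}
\item
the inputs $u_{k}(t)$, $t\in\Z_{T-1}$, and the outputs $y_{k}(t)$, $t\in\Z_{T}$, converge as $k\to\infty$, and so are bounded uniformly in $k$ and $t$;

\item
the objective (\ref{goal}) holds, and there are $\sigma,q\in(0,1)$ such that
\[
\max_{t\in\Z_{T-1}}|e_{k}(t+1)|\leq\sigma^{1-T}q^{k/m}\max_{t\in\Z_{T-1}}|e_{0}(t+1)|,\quad\forall k\in\Z_{+}.
\]
\end{enumerate}
\end{thm}

The proof rests on two scalar inequalities.

\begin{lem}\label{lem2}
Under the hypotheses of Theorem \ref{thm2}, let $h_{k}(t)=\max_{1\leq j\leq m}|e_{k-j}(t+1)|$. There are constants $\zeta\in[0,1)$ and $K>1$ such that, for all $k\geq1$ and $t\in\Z_{T-1}$,
\begin{align}
|e_{k}(t+1)|&\leq\zeta h_{k}(t)+Kp_{k}(t)\label{one}\\
p_{k}(t+1)&\leq K\big[h_{k}(t)+p_{k}(t)\big].\label{two}
\end{align}
\end{lem}

\begin{proof}
Substitute (\ref{law}) into the two inequalities of Lemma \ref{lem1}; see Appendix \ref{apB}.
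\end{proof}

The constant $K$ may be large. However, (\ref{two}) advances time by one step, so weighting time $t$ by $\sigma^{t}$ multiplies its right side by the small factor $\sigma$.

\begin{proof}[Proof of Theorem \ref{thm2}]
Take $\sigma=(1-\zeta)/(2K^{2})$. Then $\sigma K<1/2$, and so
\[
q\triangleq\zeta+\frac{\sigma K^{2}}{1-\sigma K}<1.
\]
Define
\[
E_{k}=\max_{t\in\Z_{T-1}}\sigma^{t}|e_{k}(t+1)|,\qquad
H_{k}=\max_{1\leq j\leq m}E_{k-j},\qquad
P_{k}=\max_{t\in\Z_{T}}\sigma^{t}p_{k}(t).
\]
Multiply (\ref{one}) by $\sigma^{t}$ and (\ref{two}) by $\sigma^{t+1}$, and maximize over $t$. This gives
\begin{equation}\label{pair}
E_{k}\leq\zeta H_{k}+KP_{k},\qquad P_{k}\leq p_{k}(0)+\sigma K(H_{k}+P_{k}).
\end{equation}
Since $p_{k}(0)=0$, the second inequality yields $P_{k}\leq\sigma KH_{k}/(1-\sigma K)\leq H_{k}$. The first then becomes the contraction
\begin{equation}\label{contr}
E_{k}\leq q\max\{E_{k-1},\cdots,E_{k-m}\},\quad\forall k\geq1.
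\end{equation}
As $E_{k}=0$ for $k<0$, induction gives $E_{k}\leq q^{k/m}E_{0}$. This proves 2) and the convergence of the outputs. Finally,
\[
|\Delta u_{k}(t)|\leq p_{k}(T)\leq\sigma^{-T}P_{k}\leq\sigma^{-T}H_{k}\leq\sigma^{-T}q^{k/m-1}E_{0}
\]
is summable in $k$, so $u_{k}(t)$ converges. This proves 1).
\end{proof}

\begin{rem}
The DDA is motivated in \cite[Remark 7]{mz} by the coupling between the error and the input. In (\ref{one}) and (\ref{two}), the input appears only through its increments. Its boundedness is thus never needed along the way and comes out at the end. The factor $\sigma^{1-T}$ can be very large, and we do not claim that the unweighted error decreases monotonically.
\end{rem}

The proof of the main theorem is complete at this point, but one reading of (\ref{old}) deserves a comment. The proof of \cite[Theorem 1]{mz} displays the particular value $N+(\mu/\mu_{2})\sqrt{T}\beta_{\theta}$ for $B$, where $\beta_{\theta}\geq\beta$. That calculation omits the reset, so it does not show that this value satisfies (\ref{bound}). The next result shows that the conclusions of \cite[Theorem 2]{mz} hold even if (\ref{old}) is read with this value, which exceeds the number $c$ below.

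\begin{cor}\label{cor1}
Let (\ref{sys}) satisfy (A1), and put $c=\max\{\beta,\max_{t}\hth_{1,t}(t)\}$. If Algorithm 1 is applied with $a>b$ and $\lambda>\gamma_{1}a\beta c$, then the inputs and outputs converge and (\ref{goal}) holds.
\end{cor}

\begin{proof}
See Appendix \ref{apC}. No other result depends on this corollary.
\end{proof}

\section{Robustness Against Nonrepetitive Uncertainties}\label{sec5}

Now replace (\ref{sys}) by
\begin{equation}\label{sysw}
\begin{aligned}
y_{k}(t+1)&=f\big(y_{k}(t),\cdots,y_{k}(t-l),u_{k}(t),\cdots,u_{k}(t-n),t\big)+w_{k}(t)\\
y_{k}(0)&=y_{0}+\delta_{k}
\end{aligned}
\end{equation}
with the same convention for negative times, and assume the following.
\begin{enumerate}
\item[(A2)]
There are finite bounds with $|w_{k}(t)|\leq\beta_{w}$ and $|\delta_{k}|\leq\beta_{\delta}$ for all $k$ and $t$.
\end{enumerate}
The change of the uncertainties between two trials is measured by
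\[
D_{k}=|\Delta\delta_{k}|+\beta^{-1}\max_{t\in\Z_{T-1}}|\Delta w_{k}(t)|\leq D\triangleq2\beta_{\delta}+2\beta_{w}/\beta.
\]

\begin{thm}\label{thm3}
Let (\ref{sysw}) satisfy (A1) and (A2), and apply Algorithm 1. Then:
\begin{enumerate}
\item
the estimates satisfy (\ref{bound}) for some finite $B$;

\item
if (\ref{cond}) holds for such a $B$, the inputs and outputs are bounded;

\item
under the same condition,
\[
\limsup_{k\to\infty}|e_{k}(t+1)|\leq C\limsup_{k\to\infty}D_{k}\leq CD,\quad\forall t\in\Z_{T-1}
\]
where $C$ depends only on $T$, $\beta$, $\lb$, the parameters of the algorithm and, continuously, on $B$. In particular, (\ref{goal}) holds if $\Delta\delta_{k}\to0$ and $\Delta w_{k}(t)\to0$ for every $t$.
\end{enumerate}
\end{thm}

\begin{proof}
Add $D_{k}$ to the right side of (\ref{pdef}), so that $p_{k}(0)=D_{k}$. In the proof of Lemma \ref{lem1}, the uncertainties contribute at most $\beta|\Delta\delta_{k}|+|\Delta w_{k}(t)|\leq\beta D_{k}$ to $\Delta y_{k}(t+1)$. Hence (\ref{mvt}) and (\ref{grow}) hold as written.

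{\it 1):} Iterating (\ref{grow}) now gives $|\Delta y_{k-1}(t+1)|\leq L(\|v\|+D)$. Since $\|v\|/(\mu+\|v\|^{2})\leq1/(2\sqrt{\mu})$, the proof of Theorem \ref{thm1} applies with $L$ replaced by $L+LD/(2\sqrt{\mu})$.

{\it 2) and 3):} Neither Lemma \ref{lem2} nor (\ref{pair}) uses $p_{k}(0)=0$. Eliminating $P_{k}$ from (\ref{pair}) gives
\[
E_{k}\leq q\max\{E_{k-1},\cdots,E_{k-m}\}+2KD_{k}.
\]
By induction, $E_{k}\leq\max\{E_{0},2KD/(1-q)\}$, so the outputs are bounded. Taking upper limits gives $(1-q)\limsup_{k}E_{k}\leq2K\limsup_{k}D_{k}$. This proves 3) with $C=2K\sigma^{1-T}/(1-q)$.

For the inputs, let $f_{k}^{0}(t)$ be the value of $f$ in (\ref{sysw}) when $u_{k}(t)$ is replaced by $0$. By (A1),
\[
\lb\,|u_{k}(t)|\leq\big|y_{k}(t+1)-w_{k}(t)-f_{k}^{0}(t)\big|.
\]
If the inputs at times before $t$ are bounded in $k$, so is the right side, because $f$ is continuous. Induction on $t$ completes the proof of 2).
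\end{proof}

\section{An Illustrative Example}\label{sec6}

We report no new simulations. Instead we verify (\ref{cond}) by hand for the system simulated in \cite[Section VI]{mz}, where $l=n=1$ and
\[
f(x_{1},x_{2},x_{3},x_{4},t)=\sin x_{1}+\cos x_{2}+\frac{t+1}{t+2}\,x_{3}+\cos x_{1}\sin x_{4}.
\]
Here (A1) holds with $\beta=\sqrt{2}$ and $\lb=1/2$. The parameters used there are $\lambda=1$, $(\gamma_{1},\gamma_{2},\gamma_{3})=(0.8,0.14,0.06)$, $\mu_{1}=1$ and $\mu_{2}=0.001$.

Condition (\ref{old}) would require $B<0.941$, whereas the a priori bound of Theorem \ref{thm1} exceeds $1000$. On the other hand,
\[
a=0.94>0.06=b,\qquad a^{2}\beta^{2}/4=0.4418<\lambda.
\]
Thus (\ref{cond}) holds for every trial length, reference, and initialization allowed by (S1).

\section{Conclusions}\label{sec7}

Under (A1) and the selection condition (\ref{cond}), the closed loop of \cite{mz} reduces to two scalar inequalities, and a time weight turns them into the contraction (\ref{contr}). Perfect tracking, a geometric rate, and convergence of the input all follow. Bounded disturbances and initial shifts add one forcing term to the same contraction.

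\appendices

\section{Proof of Lemma \ref{lem1}}\label{apA}

Apply the mean value theorem to $f(\cdot,t)$ on the segment joining its arguments in trials $k-1$ and $k$. It expresses $\Delta y_{k}(t+1)$ as a linear combination of
\[
\Delta y_{k}(t),\cdots,\Delta y_{k}(t-l),\quad\Delta u_{k}(t),\cdots,\Delta u_{k}(t-n)
\]
with coefficients of modulus at most $\beta$. The coefficient $d_{k}(t)$ of $\Delta u_{k}(t)$ lies in $[\lb,\beta]$. Every other increment in the list is zero or occurs in $p_{k}(t)$, which proves (\ref{mvt}). In particular, $|\Delta y_{k}(t+1)|\leq\beta[p_{k}(t)+|\Delta u_{k}(t)|]$. Adding $p_{k}(t)+|\Delta u_{k}(t)|$ to both sides gives (\ref{grow}).

\section{Proof of Lemma \ref{lem2}}\label{apB}

Fix $k$ and $t$, and write $g,d,h,p$ for $g_{k}(t),d_{k}(t),h_{k}(t),p_{k}(t)$. We have $g\leq\gamma_{1}B/\lambda$ by (\ref{bound}), and $g\leq1/(2\sqrt{\lambda})$ by the inequality of arithmetic and geometric means. Hence (\ref{bound}) and (\ref{cond}) give
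\begin{equation}\label{gain}
0<g_{\min}\triangleq\frac{\gamma_{1}\epsilon}{\lambda+\gamma_{1}^{2}B^{2}}\leq g\leq\frac{1}{a\beta}.
\end{equation}
Since $\gamma_{1}\leq a$, the law (\ref{law}) has the form
\[
\Delta u_{k}(t)=g\big[ae_{k-1}(t+1)+r\big],\qquad|r|\leq bh+aBp.
\]
Now use $e_{k}(t+1)=e_{k-1}(t+1)-\Delta y_{k}(t+1)$, (\ref{mvt}), and $0<adg\leq1$:
\[
\begin{aligned}
|e_{k}(t+1)|&\leq(1-adg)|e_{k-1}(t+1)|+dg|r|+\beta p\\
&\leq\big[1-(a-b)dg\big]h+(B+\beta)p.
\end{aligned}
\]
Also, $b<a$ and (\ref{gain}) give $|\Delta u_{k}(t)|\leq(2h+Bp)/\beta$. Thus (\ref{grow}) yields
\[
p_{k}(t+1)\leq(1+1/\beta)\big[2h+(B+\beta)p\big].
\]
The lemma follows with $\zeta=1-(a-b)\lb g_{\min}\in[0,1)$ and $K=(1+1/\beta)(2+B+\beta)$.

\section{Proof of Corollary \ref{cor1}}\label{apC}

Take $B$ from Theorem \ref{thm1}. Call a time $t$ \emph{good} if $g_{k}(t)\leq1/(a\beta)$ for all large $k$. Appendix \ref{apB} uses the condition on $\lambda$ only to obtain this inequality. So, at a good time, (\ref{one}) and (\ref{two}) hold for all large $k$.

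Suppose that $t\geq1$ and that the times $0,\cdots,t-1$ are good. The proof of Theorem \ref{thm2}, with $T$ replaced by $t$, gives (\ref{contr}) and $P_{k}\leq H_{k}$ for all large $k$. Hence $e_{k}(1),\cdots,e_{k}(t)$ and $p_{k}(t)$ tend to zero geometrically. For $t=T$ this is the corollary. As $p_{k}(0)=0$, it remains by induction to show that a time $t<T$ is good whenever $p_{k}(t)\to0$.

Consider the last entry of (\ref{est}) at iteration $k+1$, and put $s=[\Delta u_{k}(t)]^{2}/(\mu+\|v\|^{2})\in[0,1)$. By (\ref{mvt}) and (\ref{bound}),
\[
\big|\tilde{\theta}_{k+1,t}(t)-(1-s)\alpha\hth_{k,t}(t)-sd_{k}(t)\big|
\leq\frac{|\Delta u_{k}(t)|}{\mu+\|v\|^{2}}(\beta+B)p_{k}(t)
\leq\frac{\beta+B}{2\sqrt{\mu}}\,p_{k}(t).
\]
Therefore, with or without a reset,
\[
\hth_{k+1,t}(t)\leq\max\{\alpha\hth_{k,t}(t),c\}+o(1).
\]
The number $\ell=\limsup_{k}\hth_{k,t}(t)$ lies in $[\epsilon,B]$ and satisfies $\ell\leq\max\{\alpha\ell,c\}$, so $\ell\leq c$. It follows that $\limsup_{k}g_{k}(t)\leq\gamma_{1}c/\lambda<1/(a\beta)$, and $t$ is good.

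\end{document}
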